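\documentclass[10pt]{article}

\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[a4paper,margin={2cm,2cm}]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newenvironment{proof}{\par\noindent{\bf Proof:}}{\hfill$\blacksquare$\par\medskip}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bI}{\mathbb{I}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\e}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\jb}[1]{\langle #1\rangle}
\numberwithin{equation}{section}

\begin{document}

\title{Minimax estimation of the stability index of SDEs driven by additive\\ symmetric stable L\'evy noise with an unknown bounded drift}
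\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The solution of $dX_t=f(t,X_t)\,dt+dL_t$ is observed on a grid of step $1/n$ in $[0,1]$. The noise $L$ is symmetric $\alpha$-stable with unknown scale. The unknown drift $f$ is bounded by $K$, Lipschitz in space and only measurable in time. We determine the local asymptotic minimax variance for estimating $\alpha$. For $\alpha<1$ it is $\alpha^2/N_n$, where $N_n\asymp n^\alpha$ is the expected number of jumps larger than $K/n$. For $\alpha=1$ it is $(\log\log n)/n$, whatever $K$ and the scale are. For $\alpha>1$ it is of order $1/n$, and we find the constant except at the points $4j/(4j-1)$. A single estimator, which needs only $K$, attains these values and yields a test of asymptotically exact level. If the bounded drift may instead depend on the past of the noise, or on its whole path, the optimal rate is $n^{-\alpha/(2+\alpha)}$ for every $\alpha\in(0,2)$.
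\end{abstract}

\section{Introduction}

When a stochastic differential equation is fitted to a time series, the type of the noise often has to be chosen while little is known about the deterministic forces. Consider a model
\be\label{eq:X}
X_t=x+\int_0^t f(s,X_s)\,ds+L_t,\qquad t\in[0,1],
\ee
with an $\alpha$-stable L\'evy process $L$. Selecting the noise means estimating $\alpha$ from the increments $\Delta_i^nX=X_{i/n}-X_{(i-1)/n}$, $1\le i\le n$, with the function $f$ as a nuisance parameter.

The Greenland ice core record shows that this is delicate. Ditlevsen \cite{Dit} obtained $\alpha\approx1.75$ from it. Hein, Imkeller and Pavlyukevich \cite{HIP} proved limit theorems for the power variations $\sum_i|\Delta^n_iX|^p$ which need no regularity of the drift in time, and arrived at $\alpha\approx0.7$ for the same data. They left open the statistical properties of their estimator and the construction of a decision rule. Behind these lies a more basic question: how accurately can $\alpha$ be determined at all, if the drift may vary arbitrarily in time?

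The two estimates lie on opposite sides of a threshold. In one step the noise moves the process by about $n^{-1/\alpha}$, and the drift by about $n^{-1}$. For $\alpha>1$ the drift is a small perturbation. For $\alpha=0.7$ it dominates almost every increment.

In this paper we answer the question for symmetric noise and drifts which are bounded by $K$ and Lipschitz in space. For $\alpha<1$ the best attainable variance is that of an observer who sees exactly the jumps of $L$ larger than $K/n$. This is so although the drift distorts the increments of that size by a factor of order one. For Cauchy noise the drift hides much more than its size suggests. However small $K$ is, it conceals the jumps up to $\frac2\pi\log\log n$ times the scale of a noise increment, and the best variance is $(\log\log n)/n$. For $\alpha>1$ the parametric rate is restored, and the formula for the efficient information changes at $\frac43,\frac87,\frac{12}{11},\dots$

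The perturbation theorems of \cite{HIP} also admit Lipschitz perturbations which depend on $L$ in an arbitrary way. We show that this freedom has a polynomial price: the optimal rate becomes $n^{-\alpha/(2+\alpha)}$, already for bounded adapted drifts.

Section \ref{s:main} contains the results, and Section \ref{s:est} the estimator and the test. A preliminary estimator is analysed in Section \ref{s:pre}. Asymptotic normality is proved in Section \ref{s:clt} and the lower bounds in Section \ref{s:low}. Section \ref{s:dep} deals with dependent perturbations.

Throughout, $\delta=1/\log n$, $\jb x=e+|x|$ and $\hat k(\omega)=\int e^{\iu\omega x}k(x)\,dx$. The positive constants $c$ and $\kappa$ do not depend on $n$ and may change from line to line. We write $A\preceq B$ if $|A|\le c(\log n)^cB$. For a function of an increment $y$ the same symbol means $|A(y)|\le c\log^c(n+|y|)B$, and for random variables it means $A=O_\P((\log n)^cB)$.

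\section{Object of study and main results}\label{s:main}

Let $L$ be a L\'evy process with
\[
\log\E e^{\iu\omega L_t}=-tC^\alpha|\omega|^\alpha,\qquad \alpha\in(0,2),\quad C>0.
\]
Both parameters are unknown. The L\'evy density is $C^\alpha\gamma_\alpha|z|^{-1-\alpha}$ with $\gamma_\alpha=\pi^{-1}\Gamma(1+\alpha)\sin\frac{\pi\alpha}2$. For $K>0$ and $\Lambda\ge0$ let $\cF(K,\Lambda)$ be the set of Borel functions $f$ on $[0,1]\times\bR$ with
\[
|f(t,x)|\le K,\qquad |f(t,x)-f(t,y)|\le\Lambda|x-y|.
\]
For such $f$, equation \eqref{eq:X} has a unique strong solution. The expected number of jumps of $L$ on $[0,1]$ exceeding $K/n$ in absolute value is
\[
N_n=\frac{2\gamma_\alpha}{\alpha}\Big(\frac{Cn}{K}\Big)^\alpha .
\]
Let $\ph_\alpha$ be the density with Fourier transform $e^{-|\omega|^\alpha}$. For $\alpha\in(1,2)$ and $m\ge0$ put
\be\label{eq:J}
J_m(\alpha)=\min_{b,b_1,\dots,b_m}\int\Big(\partial_\alpha\ph_\alpha-b\,(x\ph_\alpha)'+\sum_{j=1}^mb_j\ph_\alpha^{(2j)}\Big)^2\frac{dx}{\ph_\alpha},
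\qquad m(\alpha)=\Big\lfloor\frac{\alpha}{4(\alpha-1)}\Big\rfloor .
\ee
The Fourier transforms of the functions in the bracket are $e^{-|\omega|^\alpha}$ times non-zero multiples of $|\omega|^\alpha\log|\omega|$, $|\omega|^\alpha$ and $\omega^{2j}$. They are linearly independent, so $J_m(\alpha)>0$. We call the jump points $4j/(4j-1)$, $j\ge1$, of $m(\cdot)$ \emph{exceptional}. Define
\be\label{eq:v}
v_n(\alpha,C)=\begin{cases}
\alpha^2/N_n,&0<\alpha<1,\\[2pt]
(\log\log n)/n,&\alpha=1,\\[2pt]
1/\big(nJ_{m(\alpha)}(\alpha)\big),&1<\alpha<2.
\end{cases}
\ee
The results are local around an arbitrary point $(\alpha_0,C_0)\in(0,2)\times(0,\infty)$, which the estimators we construct do not know. We write $v_n=v_n(\alpha_0,C_0)$ and
\[
U_n=\{(\alpha,C):\ |\alpha-\alpha_0|+|C-C_0|\le(\log n)^{-2}\}.
\]
The first theorem says that the variance \eqref{eq:v} can be attained.

\begin{thm}\label{t:up}
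There are statistics $\hat\alpha_n$ and $\hat w_n>0$, computed from the increments and $K$ alone, with the following property. For every $(\alpha_0,C_0)$, every $\Lambda\ge0$ and all sequences of true parameters $(\alpha_n,C_n)\in U_n$ and drifts $f_n\in\cF(K,\Lambda)$,
\be\label{eq:clt}
\frac{\hat\alpha_n-\alpha_n}{\sqrt{\hat w_n}}\stackrel{d}{\to}\mathcal N(0,1),
\ee
and $\hat w_n\le(1+o_\P(1))\,v_n$.
\end{thm}

The second says that it cannot be improved. With the infimum taken over all estimators $T_n$ based on the increments, let
\[
\mathcal R_n(B)=\inf_{T_n}\ \sup_{(\alpha,C)\in U_n}\ \sup_{f\in\cF(K,\Lambda)}\E\min\Big\{B,\frac{(T_n-\alpha)^2}{v_n}\Big\}.
\]

\begin{thm}\label{t:low}
Let $K>0$ and $\Lambda\ge0$. If $\alpha_0\in(0,2)$ is not exceptional, then
\[
\lim_{B\to\infty}\liminf_{n\to\infty}\mathcal R_n(B)=\lim_{B\to\infty}\limsup_{n\to\infty}\mathcal R_n(B)=1.
\]
If $\alpha_0$ is exceptional and $m=m(\alpha_0)$, both limits lie between $J_m(\alpha_0)/J_{m-1}(\alpha_0)$ and $1$.
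\end{thm}

The answer does not depend on $\Lambda$. The least favourable drifts are functions of time alone which oscillate on the scale of the grid. For $\alpha>4/3$ we have $m(\alpha)=0$, and $J_0$ is the information for $\alpha$ in a stable sample of unknown scale. In that range the unknown drift costs nothing.

We now let the perturbation react freely to the noise.

\begin{thm}\label{t:dep}
Let $X=L+Y$, where $|Y_t-Y_s|\le K|t-s|$ for all $s,t\in[0,1]$, and put $r_n=n^{-\alpha_0/(2+\alpha_0)}$.

\noindent {\rm(i)} There is an estimator $\tilde\alpha_n$, computed from the increments alone, such that $\tilde\alpha_n-\alpha_n=O_\P(r_n)$ for every $(\alpha_0,C_0)$, all $(\alpha_n,C_n)\in U_n$ and all sequences of such processes $Y$, however they depend on $L$.

\noindent {\rm(ii)} There is $c>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{(\alpha,C)\in U_n}\ \sup_Y\ \P(|T_n-\alpha|\ge cr_n)\ge\frac14,
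\]
even if the last supremum is restricted to $Y_t=\int_0^tb_s\,ds$ with $|b|\le K$ and $b$ adapted to $L$.
\end{thm}

Drifts such as the gradient of a quartic double well potential are not bounded. They are covered by localisation, at the cost of a logarithmic factor if $\alpha<1$.

\begin{cor}\label{c:loc}
Let $f$ be Borel, locally bounded, and locally Lipschitz in $x$ uniformly in $t$, and assume that \eqref{eq:X} has a solution on $[0,1]$. Compute $\hat\alpha_n$ and $\hat w_n$ with $\log n$ in place of $K$. Then \eqref{eq:clt} holds for every fixed $(\alpha,C)$. Moreover $\hat w_n=O_\P((n^{-1}\log n)^\alpha)$ if $\alpha<1$, and $\hat w_n\le(1+o_\P(1))v_n(\alpha,C)$ if $\alpha\ge1$.
\end{cor}

Likelihood theory for stable laws goes back to DuMouchel \cite{DuM}. For high frequency data it was developed by A\"it-Sahalia and Jacod \cite{AJ08} and by Brouste and Masuda \cite{BM}. Cl\'ement and Gloter \cite{CG} estimate the index jointly with the coefficients of an SDE. In these works the drift is constant or parametric. Todorov and Tauchen \cite{TT} and Todorov \cite{T13,T15} reach the rate $n^{-1/2}$ for pure jump semimartingales, under regularity of the drift in time and for indices above a threshold. They allow a stochastic scale, which we do not. Kulyk and Masuda \cite{KM} recently gave an index estimator with a polynomial rate for locally stable SDEs. When the nuisance is a Brownian component, the rate is $n^{-\alpha/4}$ up to smaller factors, see Bull \cite{Bull} and Mies \cite{Mies}. Butucea, Matias and Pouet \cite{BMP} estimate the index of stable noise in a convolution model, at a logarithmic rate and under Fourier conditions on the signal. We know of no earlier efficiency bound for $\alpha$ with a nonparametric drift.

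Several of our tools are classical. For $\alpha\le1$ we combine the statistics of Hill \cite{Hill} with deconvolution kernels in the manner of Stefanski and Carroll \cite{SC}, and then use Le Cam's one-step method. Hiding a change of the noise behind a randomly drawn mean is the device of Wang, Brown, Cai and Levine \cite{WBCL}, and matching moments by duality appears in Lepski, Nemirovski and Spokoiny \cite{LNS}. The iterated logarithm at $\alpha=1$ was suggested by the slow polynomial approximation with weight $e^{-|x|}$ studied by Lubinsky \cite{Lub}.

\section{Application to model selection}\label{s:est}

We describe the estimator and the resulting test. The tuning sequences are chosen for the proofs and are not calibrated for finite samples. Whenever a quantity below is undefined, the estimator is given an arbitrary value. The law of a noise increment is parametrised by $\eta=(a,s)$, with density
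\[
p_\eta(y)=e^{-s}\ph_a(e^{-s}y).
\]
The true value is $a=\alpha$, $s=\log C-\alpha^{-1}\log n$.

\emph{The preliminary estimator.} Let $\xi_k$ be the $k$-th largest of the numbers $|\Delta^n_iX|$, and define $Q_a(p)$ by $\int_{|x|>Q_a(p)}\ph_a\,dx=p$. Put
\[
k_0=\lceil e^{\sqrt{\log n}}\,\rceil,\qquad \alpha^\circ=\frac{\log2}{\log(\xi_{k_0}/\xi_{2k_0})},
\]
and let $k$ be the largest power of two not exceeding $n^{2\alpha^\circ/(2+\alpha^\circ)}$. Let $\tilde\alpha_n$ be the smallest minimiser of
\[
\Big|\log\frac{\xi_k}{\xi_{2k}}-\log\frac{Q_a(k/n)}{Q_a(2k/n)}\Big|\quad\text{over }|a-\alpha^\circ|\le\delta .
\]
Set $\tilde s_n=\log(\xi_k/Q_{\tilde\alpha_n}(k/n))$ and $\tilde\eta=(\tilde\alpha_n,\tilde s_n)$.

\emph{The estimating function.} We look for $\psi_\eta:\bR\to\bR^2$ such that $p_\eta*\psi_\eta$ nearly vanishes on $[-K/n,K/n]$. Then no admissible drift can create a bias. Let
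\[
G(x)=\bI_{\{|x|>1\}}\,(1,\ \log|x|)^\top .
\]

1.\ If $\tilde\alpha_n<1-2\delta^2$, put $u_K=(1+\delta)K/n$, $h=\delta^{10}$ and
\be\label{eq:psi1}
\psi_\eta(y)=(k_\eta*G)(y/u_K),\qquad \hat k_\eta(\omega)=\exp\big(\tau|\omega|^a-h^2\omega^2/2\big),\qquad\tau=(e^s/u_K)^a .
\ee

2.\ If $|\tilde\alpha_n-1|\le2\delta^2$, put
\[
\ell=\log\log n,\quad \e_n=\frac1{\log\ell},\quad\beta=\frac{\pi}{2(1+\e_n)},\quad R=\frac{(1+\e_n)\ell}{\beta},\quad G_+(x)=\bI_{\{x>0\}}G(x/R).
\]
Let $\psi_\eta(y)=\Psi_a(e^{-s}y)$, where
\be\label{eq:psi2}
\Psi_a(x)=(k_a*G_+)(x)+(k_a*G_+)(-x),\qquad\hat k_a(\omega)=\exp\big(|\omega|^a-\delta\omega^2\big)\,\Gamma(1-\iu\omega/\beta).
\ee

3.\ If $\tilde\alpha_n>1+2\delta^2$, put $m=m(\tilde\alpha_n-2\delta^2)$ and $\psi_\eta(y)=\Psi_a(e^{-s}y)$. Here $\Psi_a$ is the score vector $(\partial_a\ph_a,-(x\ph_a)')^\top/\ph_a$ minus its projection in $L^2(\ph_a\,dx)$ on the span of $\ph_a^{(2j)}/\ph_a$, $1\le j\le m$.

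\emph{The final step.} Let $S(\eta)=\sum_i\psi_\eta(\Delta^n_iX)$, with Jacobian matrix $\dot S(\eta)$. We define
\be\label{eq:newton}
\hat\alpha_n=\big(\tilde\eta-\dot S(\tilde\eta)^{-1}S(\tilde\eta)\big)_1,\qquad
\hat w_n=\sum_{i=1}^n\big(\dot S(\tilde\eta)^{-1}\psi_{\tilde\eta}(\Delta_i^nX)\big)_1^2 .
\ee

The decision rule rejects the hypothesis $\alpha=\alpha_0$ if $|\hat\alpha_n-\alpha_0|/\sqrt{\hat w_n}$ exceeds the two-sided normal quantile. By Theorem \ref{t:up} its level tends to the nominal one, uniformly over $\cF(K,\Lambda)$. Its power tends to one along alternatives in $U_n$ with $|\alpha_n-\alpha_0|/\sqrt{v_n}\to\infty$.

\section{Convergence of the preliminary estimator}\label{s:pre}

We begin with standard properties of stable densities, in the form needed below.

\begin{lem}\label{l:dens}
There is $F\in C^\infty((0,2)\times[0,\infty))$ with $F(a,0)=\gamma_a$ and $\ph_a(x)=x^{-1-a}F(a,x^{-a})$ for $x>0$. Locally uniformly in $a\in(0,2)$,
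\be\label{eq:dens}
\ph_a(x)\asymp\jb x^{-1-a},\qquad|\partial_a^i\partial_x^j\ph_a(x)|\le c\,\ph_a(x)\jb x^{-j}\log^i\jb x .
\ee
\end{lem}

\begin{proof}
Rotate the contour in the Fourier inversion formula by $\varsigma=e^{\iu\pi/4}$. With $t=x^{-a}$ this gives
\[
\pi x\ph_a(x)=\Re\int_0^\infty\varsigma\exp(\iu\varsigma v-t\varsigma^av^a)\,dv .
\]
The right side is smooth in $(a,t)\in(0,2)\times[0,\infty)$ and vanishes at $t=0$. Division by $\pi t$ yields $F$, and $F(a,0)$ is the usual tail constant. This proves \eqref{eq:dens} for $|x|\ge1$. For $|x|\le 1$ it follows since $\ph_a$ is smooth and positive.
\end{proof}

\begin{prop}\label{p:pre}
Under the assumptions of Theorem \ref{t:dep}{\rm(i)}, let $\eta=(\alpha,s)$ be the true parameter, $\alpha=\alpha_n$. Then $\tilde\alpha_n-\alpha=O_\P(r_n)$ and $\tilde s_n-s=O_\P(r_n\log n)$.
\end{prop}

\begin{proof}
We have $\int_{|y|>x}\ph_a\,dy=\frac2a\int_0^{x^{-a}}F(a,t)\,dt$. Hence $Q_a(p)^{-a}=pH(a,p)$, with $H$ smooth and positive near $p=0$. So, locally uniformly in $a$,
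\be\label{eq:Q}
\log\frac{Q_a(p)}{Q_a(2p)}=\frac{\log2}{a}+O(p),\qquad\partial_a\log\frac{Q_a(p)}{Q_a(2p)}=-\frac{\log 2}{a^2}+O(p).
\ee
Let $k\to\infty$ be deterministic with $k/n\to0$ and $k^{1/\alpha}/n\to0$. The $k$-th smallest of $n$ independent uniform variables is $\frac kn(1+O_\P(k^{-1/2}))$. The $k$-th largest of the $|\Delta^n_iL|$ is therefore $e^sQ_\alpha(k/n)(1+O_\P(k^{-1/2}))$, which is of order $k^{-1/\alpha}$. It differs from $\xi_k$ by at most $K/n$, whatever $Y$ is. Thus
\be\label{eq:xi}
\log\xi_k=s+\log Q_\alpha(k/n)+O_\P\big(k^{-1/2}+k^{1/\alpha}/n\big).
\ee
Applying this to $k_0$ and $2k_0$ gives $\alpha^\circ-\alpha=o_\P(\delta)$. With probability tending to one, $\alpha$ then belongs to the interval of minimisation, and the chosen $k$ is one of boundedly many deterministic numbers of order $r_n^{-2}$. For these the error in \eqref{eq:xi} is $O_\P(r_n)$. The first claim follows from \eqref{eq:Q}, and the second from $\partial_a\log Q_a(k/n)=O(\log n)$.
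\end{proof}

This proves part (i) of Theorem \ref{t:dep}.

\section{Asymptotic normality}\label{s:clt}

\subsection{A criterion}

Fix sequences as in Theorem \ref{t:up}. Let $\eta$ be the true parameter, let $Z$ have density $p_\eta$, and put
\[
n_*=n^{\min(\alpha_0,1)},\qquad u=n^{-\min(1,1/\alpha_0)}.
\]
Note that $n^{\alpha_n}\sim n^{\alpha_0}$ and $e^s\sim C_0n^{-1/\alpha_0}$. By Proposition \ref{p:pre}, with probability tending to one the estimator uses case 1, 2 or 3 of Section \ref{s:est} according as $\alpha_0<1$, $\alpha_0=1$ or $\alpha_0>1$. In the last case it uses $m=m(\alpha_0)$, because $m(\cdot)$ is left continuous. So we may regard the family $\psi$ as deterministic. For $\bd\in[-K/n,K/n]^n$ define
\[
D(\bd)=-\sum_{i=1}^n\E\,\partial_\eta\psi_\eta(d_i+Z),\qquad V(\bd)=\sum_{i=1}^n\E\,(\psi_\eta\psi_\eta^\top)(d_i+Z),\qquad w(\bd)=(D^{-1}VD^{-\top})_{11}.
\]

\begin{prop}\label{p:crit}
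Assume that, uniformly in $|\eta'-\eta|\le\delta^2$, $|d|\le K/n$ and $\bd\in[-K/n,K/n]^n$, for $j=0,1$ and $l=1,2$,
\begin{itemize}
\item[{\rm(A)}] $u^j\partial_y^j\psi_{\eta'}\preceq1$, \quad $u^j\partial_y^j\partial_{\eta'}^l\psi_{\eta'}\preceq n_*/n$, \quad $\E|u^j\partial_y^j\psi_\eta(d+Z)|^2\preceq n_*/n$;
\item[{\rm(B)}] $\E\psi_\eta(d+Z)=O(n^{-1-\kappa}n_*^{1/2})$;
\item[{\rm(C)}] $D(\bd)^{-1}\preceq1/n_*$ and $1/w(\bd)\preceq n_*$.
\end{itemize}
Then \eqref{eq:clt} holds and $\hat w_n\le(1+o_\P(1))\sup_\bd w(\bd)$.
\end{prop}

\begin{proof}
Step 1. Let $d_i(x)$ be the increment over the $i$-th step of the solution of $\dot x_t=f(t,x_t)$ started from $x$ at time $(i-1)/n$. Then $|d_i(x)|\le K/n$ and $|d_i(x)-d_i(x')|\le c|x-x'|/n$. Put $d_i=d_i(X_{(i-1)/n})$. By Gronwall's lemma,
\[
|\Delta_i^nX-d_i-\Delta_i^nL|\le\frac cn\min\Big\{1,\sup_{0\le t\le1/n}|L_{(i-1)/n+t}-L_{(i-1)/n}|\Big\}.
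\]
The supremum exceeds $z$ with probability at most $c/(nz^{\alpha_n})$. So the right side has expectation $\preceq u/n$.

With probability tending to one all increments are smaller than $n$, and then the pointwise bounds in (A) are uniform. Splitting at $|Z|=n$ also gives $\E|\psi_\eta(d+Z)|^4\preceq n_*/n$. We replace $\Delta^n_iX$ by $d_i+\Delta_i^nL$, using the bounds on the $y$-derivatives. Since $d_i$ is known at time $(i-1)/n$, orthogonality of martingale differences then yields
\be\label{eq:s1}
S(\eta)-\sum_i\psi_\eta(d_i+\Delta^n_iL)\preceq1,\qquad \dot S(\eta)+D(\bd)\preceq\frac{n_*}{\sqrt n},\qquad\sum_i(\psi_\eta\psi_\eta^\top)(\Delta^n_iX)-V(\bd)\preceq\sqrt{n_*}.
\ee

Step 2. We decouple the drift from the noise. Let $\bar L$ be the sum of the jumps of $L$ larger than $n^{-1/4}$ in absolute value. Let $\bar X$ solve \eqref{eq:X} with $\bar L$ in place of $L$, and put $\bar d_i=d_i(\bar X_{(i-1)/n})$. The inequalities of Gronwall and Doob give
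\[
\E\max_i(n|d_i-\bar d_i|)^2\le c\,\E\sup_{t\le1}|L_t-\bar L_t|^2\le cn^{-(2-\alpha_0)/4}.
\]
As $u\ge1/n$, condition (A) shows that $D(\bd)-D(\bar\bd)$ and $V(\bd)-V(\bar\bd)$ are $O_\P(n^{-\kappa}n_*)$. Next consider
\[
\sum_i\big(\psi_\eta(d_i+\Delta^n_iL)-\psi_\eta(\bar d_i+\Delta^n_iL)\big).
\]
The conditional means of the terms are controlled by (B). By (A) their conditional second moments are at most $c(\log n)^c(n_*/n)(n|d_i-\bar d_i|)^2$. So this sum is $O_\P(n^{-\kappa}n_*^{1/2})$.

Let $L'=L-\bar L+\bar L'$, where $\bar L'$ is an independent copy of $\bar L$. Then $L'$ has the law of $L$ and is independent of $\bar L$. Its increments differ from those of $L$ in $O_\P(n^{\alpha_0/4})$ steps, and $n^{\alpha_0/4}\le n^{-\kappa}n_*^{1/2}$. Hence
\be\label{eq:s2}
S(\eta)=\bar S+O_\P(n^{-\kappa}n_*^{1/2}),\qquad\bar S=\sum_i\psi_\eta(\bar d_i+\Delta^n_iL')\preceq n_*^{1/2}.
\ee
Given $\bar L$, the variable $(D(\bar\bd)^{-1}\bar S)_1/\sqrt{w(\bar\bd)}$ is a sum of independent terms whose second moments add up to one. By (B) and (C) their absolute means add up to $o(1)$, and the sum of their fourth moments is $\preceq1/n_*$. These bounds are uniform in $\bar\bd$. By Lyapunov's theorem the variable converges in law to $\mathcal N(0,1)$.

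Step 3. By Proposition \ref{p:pre}, $\tilde\eta-\eta\preceq r_n$. Since $\frac{2\alpha_0}{2+\alpha_0}>\frac12\min(\alpha_0,1)$, we have $r_n^2\le n^{-\kappa}n_*^{-1/2}$. By (A) the second derivatives of $S$ are $\preceq n_*$ near $\eta$. Therefore
\[
-\dot S(\tilde\eta)=D(\bar\bd)+O_\P(n^{-\kappa}n_*),\qquad S(\tilde\eta)+\dot S(\tilde\eta)(\eta-\tilde\eta)=S(\eta)+O_\P(n^{-\kappa}n_*^{1/2}).
\]
By (A), replacing $\eta$ with $\tilde\eta$ in the last sum of \eqref{eq:s1} changes it by $O_\P(n^{-\kappa}n_*)$. Inserting these relations and \eqref{eq:s2} in \eqref{eq:newton} gives
\[
\hat\alpha_n-\alpha_n=(D(\bar\bd)^{-1}\bar S)_1+O_\P(n^{-\kappa}n_*^{-1/2}),\qquad\hat w_n=w(\bar\bd)+O_\P(n^{-\kappa}n_*^{-1}).
\]
By (C) both remainders are negligible.
\end{proof}

Two observations help to compute $D$. Let $\nu_\eta$ be the L\'evy density of $p_\eta$. Differentiating the L\'evy--Khinchin formula gives
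\be\label{eq:gen}
\partial_\eta p_\eta(y)=\frac12\int\big(p_\eta(y+z)+p_\eta(y-z)-2p_\eta(y)\big)\,\partial_\eta\nu_\eta(z)\,dz .
\ee
Put $g_\eta=p_\eta*\psi_\eta$. Since $\psi_\eta$ and $\partial_\eta\psi_\eta$ grow at most like a power of the logarithm, we may differentiate this convolution and apply Fubini's theorem. We obtain
\be\label{eq:D}
-\E\,\partial_\eta\psi_\eta(d+Z)=\frac12\int\big(g_\eta(d+z)+g_\eta(d-z)-2g_\eta(d)\big)\,\partial_\eta\nu_\eta(z)\,dz-\partial_\eta g_\eta(d).
\ee
Secondly, we may use the coordinates $(a,\log\mu)$ instead of $(a,s)$, where $\mu$ is the mass of $\nu_\eta$ outside a given interval $[-z_0,z_0]$ with $\log z_0=O(\log n)$. The Jacobian of this change is triangular with first row $(1,0)$, and both it and its inverse are $\preceq1$. So neither $w$ nor (C) is affected.

The kernels are estimated by the following lemma.

\begin{lem}\label{l:four}
Let $0<b<1$, and let $\hat k$ be continuous and smooth off the origin. Suppose that $|\hat k(\omega)|+|\omega|^{j-b}|\hat k^{(j)}(\omega)|\le B_{j,l}\jb\omega^{-l}$ for all $j,l\ge1$. Then $|k^{(j)}(x)|\le B_j'\jb x^{-1-b-j}$ for all $j\ge0$, where $B_j'$ is a multiple, depending on $b$ and $j$, of the maximum of finitely many $B_{i,l}$.
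\end{lem}

\begin{proof}
All derivatives of $k$ are bounded. For $|x|\ge1$ integrate by parts in the inversion formula, split the integral at $|\omega|=1/|x|$, and integrate the outer part by parts once more. Both parts are $O(|x|^{-1-b})$. The Fourier transforms of $(x\partial_x)^jk$ satisfy the same hypotheses, which gives the remaining bounds.
\end{proof}

\subsection{Normality for $\alpha_0<1$}\label{ss:small}

We measure increments in units of $u_K$. Then $\theta=d/u_K$ satisfies $|\theta|\le1-\delta/2$. The noise has L\'evy density
\[
\nu(z)=\mu\,\frac a2|z|^{-1-a},\qquad\mu=\frac{2\gamma_a\tau}{a}.
\]
At the true parameter $n\mu\sim N_n$. For all $\eta'$ under consideration, $\tau$ and $\mu$ are of order $n_*/n$.

Let $g$ be the convolution of $G$ with the centred Gaussian density of variance $h^2$. By \eqref{eq:psi1} we have $p_\eta*\psi_\eta=g$ for every $\eta$. On $|x|\le1-\delta/4$ both $g$ and $g'$ are $O(n^{-10})$, which proves (B).

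The rescaled kernel $hk_\eta(h\,\cdot)$ has Fourier transform $\exp(t|\omega|^a-\omega^2/2)$ with $t=\tau h^{-a}\to0$. By Lemma \ref{l:four}, all its derivatives in $(a,t,x)$ are $O(\jb x^{-1-\alpha_0/2})$. At $t=0$ it is the Gaussian density, which does not depend on $a$. Consequently $\psi_\eta-g$, $\partial_\eta\psi_\eta$, $\partial_\eta^2\psi_\eta$ and their $x$-derivatives are $\preceq\tau$. By Lemma \ref{l:dens} the noise density equals $\nu(z)(1+O(\tau/\delta))$ on $|z|>\delta/4$. For $|z|\le\delta/4$ the values $g(\theta+z)$ and $g'(\theta+z)$ are negligible. This proves (A), and also shows that
\[
\E(\psi_\eta\psi_\eta^\top)(\theta+Z)-\int_{|z|>\delta/4}(gg^\top)(\theta+z)\,\nu(z)\,dz\preceq\tau^2 .
\]

In \eqref{eq:D} the last term vanishes, and the range $|z|\le\delta/4$ and the term $g(\theta)$ are negligible. On $|z|>\delta/4$ the density $\nu$ and its derivatives in $(a,\log\mu)$ are $O(\mu\delta^{-2})$, and so are their integrals against $\log\jb z$. Also
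\[
|g(x)-G(x)|\le ch+c\exp\big(-(|x|-1)^2/2h^2\big).
\]
We may therefore replace $g$ by $G$ in both integrals, with an error $O(\mu h\delta^{-2})=O(\mu\delta^8)$. With a dot denoting $\partial_a$ at $a=\alpha_n$, we get
\be\label{eq:DV}
\frac{D}{n\mu}=\begin{pmatrix}\dot M_0&M_0\\ \dot M_1&M_1\end{pmatrix}+O(\delta^8),\qquad
\frac{V}{n\mu}=\begin{pmatrix}M_0&M_1\\ M_1&M_2\end{pmatrix}+O(\delta^8),
\ee
where
\[
M_j=\frac1n\sum_{i=1}^n\int_{|\theta_i+z|>1}\log^j|\theta_i+z|\ \frac a2|z|^{-1-a}\,dz .
\]

The main point is that no choice of the $\theta_i$ gives a larger variance than $\theta_i\equiv0$. The $M_j$ are the moments of a measure on $(0,\infty)$ whose tail at $t$ is
\[
\frac1{2n}\sum_{i=1}^n\big((e^t-\theta_i)^{-a}+(e^t+\theta_i)^{-a}\big)=\sum_{k\ge0}A_ke^{-(a+2k)t},\qquad
A_k=\frac{a(a+1)\cdots(a+2k-1)}{(2k)!}\cdot\frac1n\sum_{i=1}^n\theta_i^{2k}.
\]
Here $A_0=1$ and $A_k\ge0$. So this measure is a positive combination of exponential laws with means $\lambda_k=1/(a+2k)$. We have $\dot A_k=A_kH_k$ with $H_k=\sum_{j=0}^{2k-1}(a+j)^{-1}$. Put $\bar\lambda=M_1/M_0$. Then
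\begin{align*}
W&:=M_2-M_1^2/M_0=\sum_kA_k\lambda_k^2+\sum_kA_k\lambda_k(\lambda_k-\bar\lambda),\\
E&:=\bar\lambda\dot M_0-\dot M_1=\sum_kA_k\lambda_k^2-\sum_kA_kH_k(\lambda_k-\bar\lambda).
\end{align*}
The sequence $\lambda_k$ decreases, while $H_k+\lambda_k$ increases because $H_{k+1}-H_k\ge\lambda_k$. As $\bar\lambda$ is the mean of $\lambda_k$ with weights $A_k$, Chebyshev's sum inequality gives $\sum_kA_k(H_k+\lambda_k)(\lambda_k-\bar\lambda)\le0$. Hence
\be\label{eq:key}
E\ge W\ge A_0\lambda_0^2=a^{-2}.
\ee
The first matrix in \eqref{eq:DV} has determinant $M_0E\ge1$, and the first row of its inverse is $(\bar\lambda,-1)/E$. The entries of both matrices, and $E$, are $O(\delta^{-a}\log(1/\delta))=O(\delta^{-1})$. It follows that
\[
n\mu D^{-1}=O(\delta^{-1}),\qquad n\mu\,w=\frac W{E^2}+O(\delta^4),\qquad c\delta^2\le\frac{W}{E^2}\le a^2,
\]
where the last inequality is due to \eqref{eq:key}. This proves (C) and $\sup_\bd w(\bd)\le(1+o(1))v_n$.

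\subsection{Normality for $\alpha_0=1$}

We measure increments in units of the true $e^s$. Then $|\theta|\le\theta_*:=2K/C_0$ for large $n$, and $|a-1|\le2\delta^2$ for all parameters under consideration. For such $a$,
\[
|\omega|^a-|\omega|\le c\delta^2(1+\omega^2)\le1+\delta\omega^2 .
\]
By Stirling's formula, $\Gamma(1-\iu\omega/\beta)$ and its derivatives are $O(\jb\omega^ce^{-(1+\e_n)|\omega|})$. Lemma \ref{l:four} with $b=7/8$ gives
\be\label{eq:k}
\int k_a\,dx=1,\qquad|\partial_a^i\partial_x^jk_a(x)|\le c\,\e_n^{-c}\jb x^{-15/8-j}.
\ee
It follows that $\jb x^j\partial_a^i\partial_x^j\Psi_a(x)\preceq1$. For $|x|\le4R$ this is immediate. For $|x|>4R$, split $G_+$ with a smooth cut-off whose transition lies between $|x|/4$ and $|x|/2$. Put the $x$-derivatives on $k_a$ for the inner piece, and on the cut-off $G_+$ for the outer piece. Since $n_*=n$, this proves (A).

Let $\Xi$ be the sum of two independent variables, one with the Gumbel distribution function $\exp(-e^{-\beta x})$ and one with law $\mathcal N(0,2\delta)$. Its characteristic function is $e^{-\delta\omega^2}\Gamma(1-\iu\omega/\beta)$, and its moments are bounded in $n$. By \eqref{eq:psi2},
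\[
g(x):=(\ph_a*\Psi_a)(x)=\E\,G_+(x-\Xi)+\E\,G_+(-x-\Xi),
\]
and thus $|g(x)|\le c\,\P(\Xi<|x|-R)^{1/2}$ for $|x|\le R$. Since $\beta R=(1+\e_n)\ell$ and $\e_n\ell\to\infty$,
\[
\P(\Xi<\theta_*+1-R)\le\exp\big(-e^{\beta(R-\theta_*-11)}\big)+e^{-25/\delta}=O(n^{-25}).
\]
So $g=O(n^{-12})$ on $|x|\le\theta_*+1$, which proves (B). As $g''$ is bounded there, $g'=O(n^{-6})$ on $|x|\le\theta_*$. The last term of \eqref{eq:D} is therefore negligible.

Let $\mu$ be the L\'evy mass of $\{|z|>R\}$, so that $\mu\sim2/(\pi R)\sim1/\ell$. In the coordinates $(a,\log\mu)$,
\[
\partial\nu(z)=\nu(z)\,\big(1/a-\log(|z|/R),\ 1\big).
\]
In \eqref{eq:D} the range $|z|\le1$ contributes $O(1/n)$, because the second difference is $O(\min\{n^{-12},z^2\})$. For $1<|z|\le R/2$ we have $g(\theta+z)=O(R^{-2})$, and this range contributes $O(R^{-2}\log R)=o(\mu)$. In the remaining range put $z=Rx$. For $|x|\ne1$ we have $g(\theta+Rx)\to G(x)$ uniformly in $\theta$, with the majorant $c\log\jb x$. Substituting $t=\log|x|$, we obtain
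\[
\frac D{n\mu}\to\int_0^\infty\binom1t\,(1-t,\ 1)\,e^{-t}\,dt=\begin{pmatrix}0&1\\-1&1\end{pmatrix}.
\]

To compute $V$, note that a shift by $v$ changes the second component of $G_+$ by at most $\log(1+|v|/R)$. It changes the first component at $x$ only if $|v|\ge|x-R|$. By \eqref{eq:k},
\[
|\Psi_a(x)-G(x/R)|\le c\,\e_n^{-c}\big(\jb{|x|-R}^{-3/4}+R^{-3/4}\big).
\]
The integral of the square of this bound against $\ph_a(x-\theta)$ is $O(\e_n^{-c}R^{-3/2})=o(\mu)$. So we may replace $\Psi_a$ by $G(\cdot/R)$, and Lemma \ref{l:dens} gives
\[
\frac V{n\mu}\to\int_0^\infty\binom1t\,(1,\ t)\,e^{-t}\,dt=\begin{pmatrix}1&1\\1&2\end{pmatrix}.
\]
Both limits are uniform in $\bd$. The first row of $n\mu D^{-1}$ tends to $(1,-1)$. Hence (C) holds and $w\sim1/(n\mu)\sim v_n$.

\subsection{Normality for $\alpha_0>1$}

By \eqref{eq:dens}, $|\partial_a^i\partial_x^j\Psi_a(x)|\le c\jb x^{-j}\log^{i+1}\jb x$, which gives (A). In units of $e^s$ we have $\theta=O(n^{1/\alpha_0-1})$. The function $g(\theta)=\int\Psi_a(x)\ph_a(x-\theta)\,dx$ is smooth and even. By the construction of $\Psi_a$, its derivatives of orders $0,2,\dots,2m$ vanish at the origin. So $g(\theta)=O(n^{-(2m+2)(1-1/\alpha_0)})$. This gives (B), because $(2m+2)(1-1/\alpha_0)>1/2$ for $m=m(\alpha_0)$.

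Since $\theta\to0$ uniformly, $V/n$ tends to the Gram matrix $\Sigma$ of $\Psi_{\alpha_0}$ in $L^2(\ph_{\alpha_0}dx)$. Differentiating the identity $\int\psi_\eta p_\eta\,dy=0$ shows that $D/n$ has the same limit. By the linear independence noted after \eqref{eq:J}, $\Sigma$ is invertible, and $(\Sigma^{-1})_{11}=1/J_m(\alpha_0)$. Thus (C) holds and $w\sim v_n$. This completes the proof of Theorem \ref{t:up}.

\medskip
\noindent\emph{Proof of Corollary \ref{c:loc}.} The drift $f(t,(-j)\vee x\wedge j)$ belongs to some class $\cF(K,\Lambda)$. Its solution coincides with $X$ on the event $\{\sup_t|X_t|\le j\}$, whose probability tends to one as $j\to\infty$. So we may assume $f\in\cF(K,\Lambda)$. For $\alpha\ge1$ the estimator does not use $K$, with probability tending to one. For $\alpha<1$, Section \ref{ss:small} applies with $u_K=(1+\delta)n^{-1}\log n$. Indeed $|\theta|\le1-\delta/2$ still holds for large $n$, and (A)--(C) are insensitive to powers of $\log n$. Now $n\mu\asymp(n/\log n)^\alpha$, which gives the bound on $\hat w_n$.\hfill$\blacksquare$

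\section{Lower bounds}\label{s:low}

\subsection{Reduction to Fisher information}

The upper bound in Theorem \ref{t:low} follows from Theorem \ref{t:up}. For the lower bound at an exceptional point, we redefine $v_n$ in this section with $m(\alpha_0)-1$ in place of $m(\alpha_0)$. Fix $H>0$ and $\e\in(0,1/2)$, and let
\[
\mathcal A_n=\{a:\ |a-\alpha_0|\le H\sqrt{v_n}\}.
\]
For $a\in\mathcal A_n$ we shall choose a scale $C(a)$ with $(a,C(a))\in U_n$ and a probability measure $\Pi_a$ on $[-K/n,K/n]$. Draw $d_1,\dots,d_n$ independently from $\Pi_a$, and let $f(t,x)=nd_i$ on the $i$-th step. Then $f\in\cF(K,0)$. After averaging over $f$, the increments are i.i.d.\ with a mixture density $q_a$. Suppose that $q_a$ is continuously differentiable in $a$ and that
\be\label{eq:goal}
\limsup_{n\to\infty}\ nv_n\sup_{a\in\mathcal A_n}I(a)\le1+c\e,\qquad I(a)=\int\frac{(\partial_aq_a)^2}{q_a}\,dx,
\ee
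with an absolute constant $c$.

The van Trees inequality \cite{GL} states that the Bayes mean square error is at least $(n\sup_aI(a)+I_0)^{-1}$. Here $I_0$ is the Fisher information of a smooth prior density vanishing at the ends of $\mathcal A_n$. For the squared cosine prior, $I_0=\pi^2/(H^2v_n)$. If $B\ge4H^2$, the truncated loss of an estimator dominates the untruncated loss of its projection on $\mathcal A_n$. Hence
\[
\liminf_{n\to\infty}\mathcal R_n(B)\ge(1+c\e+\pi^2/H^2)^{-1}.
\]
As $H$ and $\e$ are arbitrary, it suffices to prove \eqref{eq:goal}.

\subsection{The bound for $\alpha_0<1$}

We use the unit $K/n$. Choose $C(a)$ so that $N_n$ does not depend on $a$. Then $C(a)-C_0=O(\sqrt{v_n}\log n)$. The noise density $p_a$ has L\'evy density $\mu\chi_a$, where $\mu=N_n/n\to0$ and $\chi_a(z)=\frac a2|z|^{-1-a}$. Let $\Pi_a$ have a fixed smooth density $g$, positive on $(-1,1)$ and zero elsewhere. By \eqref{eq:gen},
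\[
\partial_aq_a=\mu\,p_a*b_a,\qquad b_a(x)=\int\big(g(x+z)-g(x)\big)\,\partial_a\chi_a(z)\,dz .
\]
The function $b_a(x)$ is jointly continuous and $O(\jb x^{-1-a}\log\jb x)$. By \eqref{eq:dens}, $p_a(z)\asymp\mu(\mu^{1/a}+|z|)^{-1-a}$. Hence $q_a(x)\ge c\mu\jb x^{-1-a}$, and splitting the convolution at $|z|=|x|/2$ shows that $p_a*b_a$ obeys the same bound as $b_a$. So dominated convergence applies to
\[
\frac{I(a)}\mu=\int\frac{(p_a*b_a)^2}{q_a/\mu}\,dx
\]
along any sequence $a\in\mathcal A_n$.

For $|x|<1$ we have $q_a(x)/\mu\to\infty$. For $|x|>1$ we have $q_a/\mu\to g*\chi_{\alpha_0}$ and $p_a*b_a\to g*\partial_a\chi_{\alpha_0}$. By the Cauchy--Schwarz inequality,
\[
\lim_{n\to\infty}\frac{I(a)}\mu=\int_{|x|>1}\frac{(g*\partial_a\chi_{\alpha_0})^2}{g*\chi_{\alpha_0}}\,dx\le\int g(\theta)\,\iota(\theta)\,d\theta,\qquad
\iota(\theta)=\int_{|\theta+z|>1}\Big(\frac1{\alpha_0}-\log|z|\Big)^2\chi_{\alpha_0}(z)\,dz .
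\]
The function $\iota$ is continuous on $(-1,1)$, it is integrable because $\alpha_0<1$, and $\iota(0)=\alpha_0^{-2}$. Take for $g$ a density concentrated near $0$, mixed with a small multiple of a fixed density positive on $(-1,1)$. The limit is then at most $(1+\e)\alpha_0^{-2}$. Since $nv_n\mu=\alpha_0^2$, this is \eqref{eq:goal}.

\subsection{The bound for $\alpha_0>1$}

We start with a lemma valid for all $\alpha_0\ge1$. We use the unit $C_0n^{-1/\alpha_0}$, in which the drift increments range over $[-\bar\theta_n,\bar\theta_n]$ with $\bar\theta_n=(K/C_0)n^{1/\alpha_0-1}$. For a number $b$ with $|b|\le\log n$, let the noise density be
\[
p_a(x)=\sigma^{-1}\ph_a(x/\sigma),\qquad\sigma=e^{b(a-\alpha_0)}.
\]
Again $C(a)-C_0=O(\sqrt{v_n}\log n)$. Write $\ph=\ph_{\alpha_0}$, and let $\dot p=\partial_a\ph_{\alpha_0}-b(x\ph)'$ be the derivative of $p_a$ at $\alpha_0$.

\begin{lem}\label{l:rho}
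Fix $\kappa\in(0,1/4)$. Let $\rho$ be a signed measure on $[-\bar\theta_n,\bar\theta_n]$ of total mass zero, with total variation $\|\rho\|\le n^{1/2-2\kappa}$ and with $|\ph*\rho|\le\ph\log n$. Then $\Pi_a$ can be chosen so that
\[
\sup_{a\in\mathcal A_n}I(a)\le\int\frac{(\dot p+\ph*\rho)^2}{\ph}\,dx+O(n^{-\kappa/3}).
\]
\end{lem}

\begin{proof}
Let $\epsilon_t$ be the unit mass at $t$, and put
\[
\Pi_a=(1-n^{-\kappa})\epsilon_0+n^{-\kappa}\frac{|\rho|}{\|\rho\|}+(a-\alpha_0)\rho,
\]
or $\Pi_a=\epsilon_0$ if $\rho=0$. For large $n$ we have $|a-\alpha_0|\,\|\rho\|\le n^{-\kappa}$. So $\Pi_a$ is a probability measure and $q_a\ge(1-n^{-\kappa})p_a$. By \eqref{eq:dens}, $p_a$ and its first two $a$-derivatives, shifted by at most $\bar\theta_n$, are $O(\ph\jb x^{1/10}\log^2n)$. Also $|\log(p_a/\ph)|\le c|a-\alpha_0|(\log n+\log\jb x)$. Therefore
\[
\partial_aq_a=\partial_ap_a*\Pi_a+p_a*\rho=\dot p+\ph*\rho+O\big(n^{-\kappa/2}\ph\jb x^{1/10}\big),\qquad\frac1{q_a}\le\frac{1+cn^{-\kappa/2}\jb x^{1/10}}{\ph}.
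\]
Since $\dot p+\ph*\rho=O(\ph\jb x^{1/10}\log n)$ and $\ph\jb x^{3/10}$ is integrable, the claim follows.
\end{proof}

Now let $\alpha_0>1$, and let $m$ be the largest integer with $2m(1-1/\alpha_0)<1/2$, so that $nv_n=1/J_m(\alpha_0)$. Take minimisers $b,b_1,\dots,b_m$ in \eqref{eq:J}. If $m=0$ let $\rho=0$. Otherwise put $t=\bar\theta_n/m$ and
\[
\rho=\sum_{j=1}^mb_j\,t^{-2j}(\epsilon_t-2\epsilon_0+\epsilon_{-t})^{*j}.
\]
Then $\|\rho\|=O(n^{2m(1-1/\alpha_0)})$, and by \eqref{eq:dens} we have $\ph*\rho=\sum_jb_j\ph^{(2j)}+O(\bar\theta_n\ph)$. Lemma \ref{l:rho} gives $\sup_aI(a)\le J_m(\alpha_0)+o(1)$, which is \eqref{eq:goal}.

\subsection{The bound for $\alpha_0=1$}

Here $\ph(x)=1/(\pi(1+x^2))$, the L\'evy density is $\nu(z)=1/(\pi z^2)$, and $\bar\theta=\bar\theta_n=K/C_0$ is constant. Put
\[
R=\frac2\pi(1-\e)^2\log\log n .
\]
The L\'evy density of $p_a$ is $\sigma^a\gamma_a|z|^{-1-a}$. We choose $b=\log R+O(1)$ so that its derivative at $a=1$ equals $\dot\nu(z)=\nu(z)(1-\log(|z|/R))$. Then
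\be\label{eq:nudot}
\int_{|z|>R}\dot\nu\,dz=0,\qquad\int_{|z|>R}\frac{\dot\nu^2}{\nu}\,dz=\frac{2}{\pi R}.
\ee
By \eqref{eq:gen},
\be\label{eq:split}
\dot p=\dot p_R+\ph*(\dot\nu\,\bI_{\{|z|>R\}}),\qquad\dot p_R(x)=\int_0^R\big(\ph(x+z)+\ph(x-z)-2\ph(x)\big)\dot\nu(z)\,dz .
\ee
We show that a measure on the fixed interval $[-\bar\theta,\bar\theta]$ can cancel $\dot p_R$. In the following three steps the constants may depend on $\e$.

Step 1. The function $\zeta(z)=\tanh\frac{\pi z}{4(1-\e)}$ maps the strip $|\Im z|<1-\e$ conformally onto the unit disc, and
\be\label{eq:zR}
1-\zeta(R)\ge(\log n)^{-(1-\e)}.
\ee
For real $x$, the function $z\mapsto\ph(x-z)/\ph(x)$ is analytic in the strip and bounded there by $c(1+|z|^2)$, uniformly in $x$. The inverse map $z(\zeta)$ is a multiple of $\log\frac{1+\zeta}{1-\zeta}$. Its Taylor coefficients are square summable, so the means of $|z(\zeta)|^2$ over circles centred at the origin are bounded. Cauchy's formula yields
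\be\label{eq:taylor}
\ph(x-z)=\ph(x)\sum_{k\ge0}a_k(x)\zeta(z)^k,\qquad\sup_{k,x}|a_k(x)|\le c .
\ee
Consequently $\dot p_R=\ph\sum_ka_k\sigma_k$. Here $\sigma_k=0$ if $k=0$ or $k$ is odd, and otherwise
\be\label{eq:sig}
\sigma_k=2\int_0^R\zeta(z)^k\dot\nu(z)\,dz,\qquad|\sigma_k|\le c\,\zeta(R)^{k-2}\log R .
\ee

Step 2. Let $t=\zeta(\bar\theta)\in(0,1)$, and fix an integer $A\ge2$ with $eAt^{A-1}\le1/2$. Let $M=\lfloor c_0\log n\rfloor$, with $c_0>0$ chosen below. V.~A.~Markov's coefficient inequality (see \cite{Riv}) implies that a real polynomial $P$ of degree at most $d$ satisfies $|P^{(k)}(0)|\le d^k\max_{[-1,1]}|P|$. Consider the linear functional
\[
P\mapsto-\sum_{k\le M}\sigma_k\frac{P^{(k)}(0)}{k!}
\]
on polynomials of degree at most $AM$, with the maximum norm on $[-t,t]$. Its norm is at most
\[
c\log R\sum_{k\le M}\frac{(AM/t)^k}{k!}\le c\,(eA/t)^M\log R .
\]
By the theorems of Hahn--Banach and Riesz it is represented by a signed measure on $[-t,t]$ of the same norm. Transporting this measure by $\zeta^{-1}$ gives a measure $\rho$ on $[-\bar\theta,\bar\theta]$ with
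\[
\|\rho\|\le c\,(eA/t)^M\log R,\qquad\int\zeta^k\,d\rho=\begin{cases}-\sigma_k,&0\le k\le M,\\0,&M<k\le AM.\end{cases}
\]
In particular $\rho$ has total mass zero. Choose $c_0$ so small that $\|\rho\|\le n^{1/4}$ for large $n$. By \eqref{eq:zR}--\eqref{eq:sig},
\be\label{eq:cancel}
\frac{|\dot p_R+\ph*\rho|}{\ph}\le c\sum_{k>M}|\sigma_k|+c\|\rho\|\sum_{k>AM}t^k
\le c\log R\,\big(e^{-c_0(\log n)^\e}\log n+2^{-M}\big)=o(1/R).
\ee
The same bounds give $|\ph*\rho|/\ph\le c(\log n)^{1-\e}\log R\le\log n$. Thus Lemma \ref{l:rho} applies with $\kappa=1/8$.

Step 3. We claim that $\ph*(\nu\bI_{\{|z|>R\}})\le(1+o(1))\ph$ uniformly on $\bR$. Fix $\lambda\in(0,1)$ and let $|z|>R$. If $|z|\ge(1-\lambda)|x|$, then $\nu(z)\le(1+R^{-2})(1-\lambda)^{-2}\ph(x)$. Otherwise $\ph(x-z)\le\lambda^{-2}\ph(x)$. The convolution at $x$ is therefore at most
\[
\ph(x)\Big(\frac{1+R^{-2}}{(1-\lambda)^2}+\frac{2}{\pi R\lambda^2}\Big),
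\]
and the claim follows since $\lambda$ is arbitrary. By the Cauchy--Schwarz inequality,
\[
\big(\ph*(\dot\nu\bI_{\{|z|>R\}})\big)^2\le(1+o(1))\,\ph\cdot\Big(\ph*\frac{\dot\nu^2\bI_{\{|z|>R\}}}{\nu}\Big).
\]
Together with \eqref{eq:nudot}, \eqref{eq:split}, \eqref{eq:cancel} and Lemma \ref{l:rho} this yields
\[
\sup_{a\in\mathcal A_n}I(a)\le(1+o(1))\frac2{\pi R}=\frac{1+o(1)}{(1-\e)^2\log\log n}.
\]
This is \eqref{eq:goal}, and Theorem \ref{t:low} is proved.

\section{Perturbations depending on the noise}\label{s:dep}

It remains to prove part (ii) of Theorem \ref{t:dep}. We construct a drift which records the jumps in the first half of each step and corrects their sizes in the second half. Write $\alpha=\alpha_0$ and put
\[
z_n=n^{-2/(2+\alpha)},\qquad\e=c_0z_n^{\alpha/2}=c_0r_n,\qquad\alpha'=\alpha+\e,
\]
with a small constant $c_0>0$. Note that $\e z_n=c_0/n$.

Let $\nu$ be the L\'evy measure for $(\alpha_0,C_0)$. Let $\nu'$ be the symmetric $\alpha'$-stable L\'evy measure with the same mass outside $[-z_n,z_n]$. Its scale satisfies $C'-C_0=O(\e\log n)$, so $(\alpha',C')\in U_n$. Let $\tilde\nu$ equal $\nu'$ on $[-z_n,z_n]$ and $\nu$ outside. On that interval $d\nu'/d\nu=(\alpha'/\alpha)(z_n/|z|)^\e\ge1$. Hence $2\tilde\nu-\nu$ is a L\'evy measure.

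Let $T$ be the odd increasing map which carries $\nu$ to $2\tilde\nu-\nu$. Then $T(z)=z$ for $|z|\ge z_n$. For $0<z<z_n$, the numbers $x=z/z_n$ and $y=T(z)/z_n$ satisfy $x^{-\alpha}=y^{-\alpha}(2y^{-\e}-1)$. Since $1\le2y^{-\e}-1\le y^{-2\e}$, we have $x\le y\le x^{\alpha/(\alpha+2\e)}$. Fix $\beta\in(\alpha/2,1)$. For large $n$ it follows that
\be\label{eq:T}
|T(z)-z|\le j_n\,(|z|/z_n)^\beta\,\bI_{\{|z|\le z_n\}},\qquad j_n=c_1\e z_n=c_1c_0/n,
\ee
where $c_1$ does not depend on $c_0$.

Let $L$ have parameters $(\alpha_0,C_0)$. Let $D_i$ be the sum of $T(\Delta L_t)-\Delta L_t$ over the jump times $t$ in the first half of the $i$-th step. By symmetry and \eqref{eq:T}, it exists as an $L^2$ limit of symmetric truncations. It is infinitely divisible, with jumps bounded by $j_n$ and variance at most
\[
cj_n^2z_n^{-\alpha}/n=cj_n^2n^{-\lambda},\qquad\lambda=\frac{2-\alpha}{2+\alpha}.
\]
Hence $\E\exp(tD_i/j_n)\le\exp(cn^{-\lambda}e^t)$ for $t>0$. Taking $t=\lambda\log n$ gives $\P(|D_i|>2j_n/\lambda)=O(n^{-2})$. Choose $c_0$ so small that $2j_n/\lambda\le K/(2n)$. Let $b_t=0$ on the first half of the $i$-th step, and
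\[
b_t=2nD_i\,\bI_{\{|D_i|\le K/(2n)\}}
\]
on the second half. This drift is adapted and bounded by $K$.

With probability $1-O(1/n)$ we have $\Delta_i^nX=\Delta^n_iL+D_i$ for all $i$. The variables on the right are independent, symmetric and infinitely divisible without Gaussian part. Their L\'evy measure is
\[
\frac1{2n}(2\tilde\nu-\nu)+\frac1{2n}\nu=\frac{\tilde\nu}n .
\]
So they have the law of the increments of the symmetric L\'evy process with L\'evy measure $\tilde\nu$.

We compare this process with the stable process with parameters $(\alpha',C')$ and $Y=0$. The two L\'evy measures agree on $[-z_n,z_n]$. Outside they have equal masses of order $z_n^{-\alpha}$, and symmetric Pareto shapes with indices $\alpha$ and $\alpha+\e$. The Kullback--Leibler divergence of these Pareto laws is at most $\e^2/(2\alpha^2)$. The divergence of the two processes on $[0,1]$ is therefore at most $cz_n^{-\alpha}\e^2=cc_0^2$, with $c$ independent of $c_0$.

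By Pinsker's inequality, for small $c_0$ and large $n$ the laws of the observations in the two models are at total variation distance at most $1/2$. In one of the two models, any estimator thus errs by at least $\e/2=c_0r_n/2$ with probability at least $1/4$. This completes the proof of Theorem \ref{t:dep}.

\begin{thebibliography}{99}

\bibitem{AJ08} Y.~A\"it-Sahalia and J.~Jacod. Fisher's information for discretely sampled L\'evy processes. \emph{Econometrica} 76, 2008.

\bibitem{BM} A.~Brouste and H.~Masuda. Efficient estimation of stable L\'evy process with symmetric jumps. \emph{Stat. Inference Stoch. Process.} 21, 2018.

\bibitem{Bull} A.~D.~Bull. Near-optimal estimation of jump activity in semimartingales. \emph{Ann. Statist.} 44, 2016.

\bibitem{BMP} C.~Butucea, C.~Matias and C.~Pouet. Adaptivity in convolution models with partially known noise distribution. \emph{Electron. J. Stat.} 2, 2008.

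\bibitem{CG} E.~Cl\'ement and A.~Gloter. Joint estimation for SDE driven by locally stable L\'evy processes. \emph{Electron. J. Stat.} 14, 2020.

\bibitem{Dit} P.~D.~Ditlevsen. Observation of $\alpha$-stable noise induced millennial climate changes from an ice-core record. \emph{Geophys. Res. Lett.} 26, 1999.

\bibitem{DuM} W.~H.~DuMouchel. On the asymptotic normality of the maximum-likelihood estimate when sampling from a stable distribution. \emph{Ann. Statist.} 1, 1973.

\bibitem{GL} R.~D.~Gill and B.~Y.~Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 1995.

\bibitem{HIP} C.~Hein, P.~Imkeller and I.~Pavlyukevich. Limit theorems for $p$-variations of solutions of SDEs driven by additive non-Gaussian stable L\'evy noise. arXiv preprint, 2008.

\bibitem{Hill} B.~M.~Hill. A simple general approach to inference about the tail of a distribution. \emph{Ann. Statist.} 3, 1975.

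\bibitem{KM} O.~M.~Kulyk and H.~Masuda. LAD estimation of locally stable SDE. arXiv:2603.28564, 2026.

\bibitem{LNS} O.~Lepski, A.~Nemirovski and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 1999.

\bibitem{Lub} D.~S.~Lubinsky. Jackson and Bernstein theorems for the weight $\exp(-|x|)$ on $\bR$. \emph{Israel J. Math.} 153, 2006.

\bibitem{Mies} F.~Mies. Rate-optimal estimation of the Blumenthal--Getoor index of a L\'evy process. \emph{Electron. J. Stat.} 14, 2020.

\bibitem{Riv} T.~J.~Rivlin. \emph{Chebyshev Polynomials}. Second edition, Wiley, 1990.

\bibitem{SC} L.~A.~Stefanski and R.~J.~Carroll. Deconvoluting kernel density estimators. \emph{Statistics} 21, 1990.

\bibitem{T13} V.~Todorov. Power variation from second order differences for pure jump semimartingales. \emph{Stochastic Process. Appl.} 123, 2013.

\bibitem{T15} V.~Todorov. Jump activity estimation for pure-jump semimartingales via self-normalized statistics. \emph{Ann. Statist.} 43, 2015.

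\bibitem{TT} V.~Todorov and G.~Tauchen. Limit theorems for power variations of pure-jump processes with application to activity estimation. \emph{Ann. Appl. Probab.} 21, 2011.

\bibitem{WBCL} L.~Wang, L.~D.~Brown, T.~T.~Cai and M.~Levine. Effect of mean on variance function estimation in nonparametric regression. \emph{Ann. Statist.} 36, 2008.

\end{thebibliography}

\end{document}
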